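\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\e}{\varepsilon}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\bias}{\mathrm{bias}}
\newcommand{\LPN}{\mathrm{LPN}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corol}[thm]{Corollary}
\newtheorem{claim}[thm]{Claim}
\newtheorem{defin}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Errors versus erasures: LPN-hardness for randomly shortened Reed-Muller codes, and a near-optimal reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abbe, Shpilka and Wigderson showed that multiplying together the parity checks of a code turns erasure correction into error correction, and they applied this to Reed-Muller (RM) codes. We study what this passage from erasures to errors must cost, in running time and in redundancy.

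For running time, fix $d\geq 2$ and shorten $RM(m,m-d-1)$ to $N=\poly(m)$ random coordinates, keeping the rate bounded away from zero. These codes achieve capacity for random errors. We prove that decoding them from independent errors of rate $p$ is at least as hard as Learning Parity with Noise (LPN), with the same $p$, in dimension $\Omega(N/m^{d-1})$. Under the standard LPN assumption, they therefore cannot be decoded efficiently at any constant noise rate. Under the low-noise LPN assumption, they cannot be decoded efficiently from $m^{d-1+\delta}$ random errors, although they correct $\Omega(m^d/\log m)$. For $d=2$ this is tight: efficient decoding stops at the square root of the redundancy. These results do not cover the unshortened code.

For redundancy, let $C$ be any binary linear code of length $n$ and co-dimension $k$, and let $I$ be the number of erasure patterns it corrects. A code that corrects all these patterns as errors needs co-dimension $\log I$. We construct such a code deterministically with co-dimension $\log I+O(k\log(k\log n))$, and by a randomized algorithm with co-dimension $O(\log I)$. Both have polynomial-time decoders. This answers a question of Abbe, Shpilka and Wigderson, whose reduction has co-dimension of order $k^3$.
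\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Overview}

Whenever a linear code can recover from a set of erasures, Gaussian elimination performs the recovery. Errors are harder on two counts. They require more parity checks, and there is no general algorithm for locating them.

Abbe, Shpilka and Wigderson \cite{ASW} found a bridge between the two problems. Let $H$ be a parity check matrix with $k$ rows. They proved that a pattern which $H$ corrects as erasures is corrected as errors by the matrix $H^3$, whose rows are the coordinate-wise products of at most three rows of $H$. For Reed-Muller codes their argument gives more: a pattern that the monomials of degree at most $r$ correct as erasures is corrected as errors by the monomials of degree at most $2r+1$. For fixed $r$, a code with about $m^{2r+1}$ parity checks thus corrects about $m^r$ random errors, roughly the square root of what its redundancy would allow. Saptharishi, Shpilka and Volk \cite{SSV} then gave an efficient decoder for the same patterns.

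Since then, the information theoretic questions about RM codes have seen great progress. In particular, RM codes of constant rate achieve capacity for both erasures and errors \cite{KKMPSU,RP,AS}. The algorithms have not kept pace. For high-rate codes, the known efficient decoders still stop near the square root. It is natural to ask whether the polynomial structure of the parity checks must eventually yield an efficient decoder at capacity, or whether something stands in the way.

Evidence of hardness is difficult to come by. NP-hardness results concern adversarial errors. The standard assumption about random errors, Learning Parity with Noise (LPN), concerns uniformly random codes, and these are easily told apart from codes whose checks are low-degree polynomials.

Our first result bases hardness on LPN nevertheless. Suppose that the decoder of $RM(m,m-d-1)$ is told that all errors lie in a random set $Z$ of polynomially many coordinates. Its task is then to decode the RM code shortened to $Z$. This code retains all the polynomial parity checks, and it achieves capacity. We show that it hides a uniformly random linear code of polynomial dimension. Moreover, given the random code, one can efficiently find a set $Z$ that hides it. A decoder for shortened RM codes is therefore an algorithm for LPN. When $d=2$, the resulting lower bound meets the square-root algorithm.

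Our second result concerns redundancy. Abbe et al.\ asked whether a general reduction from errors to erasures can do better than cubing the co-dimension, and whether a constant factor might suffice. We determine the best possible co-dimension for every binary linear code, up to a constant factor, and we attain it with efficient decoding.

We stress three limitations. The hardness results are conditional on LPN. They say nothing about the unshortened RM code on the binary symmetric channel. Finally, for $d\geq3$ they leave a gap to the known algorithms.

\subsection{Notation and terminology}

All codes are binary and linear, logarithms are in base $2$, and $h$ is the binary entropy function. The coordinate-wise product of two vectors is $a\circ b$, and $\one_S$ is the characteristic vector of a set $S$. Monomials are multilinear.

\begin{itemize}
\item Let $Z$ be an $m\times N$ matrix, with columns $u_1,\ldots,u_N\in\F_2^m$. For a polynomial $f$ we write $f(Z)=(f(u_1),\ldots,f(u_N))$. For a set of monomials $\M$, the matrix $Z^\M$ has the rows $\mu(Z)$, $\mu\in\M$.

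\item When $\M$ consists of all monomials of degree at most $d$, including $1$, we write $Z^d$. This matrix has $K=\binom{m}{\leq d}$ rows. We also put $K'=\binom{m}{\leq d-1}$. For fixed $d$ we have $K=\Theta(m^d)$ and $K'=\Theta(m^{d-1})$.

\item If $Z$ lists all of $\F_2^m$, then $\ker Z^d=RM(m,m-d-1)$. If $Z$ lists $N$ distinct points, then $\ker Z^d$ is this code \emph{shortened} to $Z$: it consists of the codewords supported on these points. We take $Z$ to be a uniformly random matrix with $N=\poly(m)$, so its columns are distinct except with exponentially small probability.

\item A \emph{decoder at noise rate $p$} receives $Z$ and the syndrome $Z^\M e$, and should output $e$. The entries of $e$ are independent Bernoulli$(p)$ bits, with $p\leq1/2$, and the success probability is taken over $Z$ and $e$. By linearity, this is the same as decoding a random codeword sent over the binary symmetric channel BSC$(p)$. A decoder is \emph{efficient} if it is a circuit of size $N^{O(1)}$ and succeeds with probability at least $N^{-O(1)}$.
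\end{itemize}

The problem $\LPN(\ell,N,p)$ is that of decoding a uniformly random code of dimension $\ell$ and length $N$ on BSC$(p)$. The \emph{standard LPN assumption} says that this is hard for constant $p$ and polynomial $N$. The \emph{low-noise LPN assumption} says that it is hard for $p\geq \ell^{-\gamma}$, for every constant $\gamma<1$. Formal statements are in Section~\ref{sec:prelim}.

\subsection{Our results}

\subsubsection{Decoding shortened Reed-Muller codes}

Hardness of decoding is of interest only at noise rates that the code can correct. We therefore first record that shortened RM codes are as good as random codes in this respect.

\begin{thm}[See Theorem~\ref{thm:capacity}]\label{thm:intro:capacity}
Fix $d\geq2$, and let $K\leq N\leq\poly(m)$. With probability $1-o(1)$, the code $\ker Z^d$ asymptotically meets the Gilbert-Varshamov bound and achieves capacity for the BSC. In particular, it corrects $\Omega(m^d/\log m)$ random errors.
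\end{thm}

Our main theorem is the following reduction. It is unconditional, and it preserves both the block length and the noise rate.

\begin{thm}[See Theorem~\ref{thm:main}]\label{thm:intro:main}
Fix $d\geq2$ and $\delta>0$, and let $(1+\delta)K\leq N\leq\poly(m)$. For some $\ell=\Theta(N/m^{d-1})$ and every $p$, an efficient decoder for $\ker Z^d$ at noise rate $p$ yields a polynomial-size circuit that solves $\LPN(\ell,N,p)$ with inverse polynomial probability.
\end{thm}

\begin{corol}[See Corollary~\ref{cor:hard}]\label{cor:intro:hard}
Let $d,\delta,N$ be as in Theorem~\ref{thm:intro:main}. Under the standard LPN assumption, $\ker Z^d$ has no efficient decoder at any constant noise rate $p>0$. Under the low-noise LPN assumption, it has no efficient decoder once $pN\geq m^{d-1+\delta}$.
\end{corol}

For example, taking $N=2K$ gives codes of rate $1/2$ that achieve capacity. Under the standard assumption, no efficient algorithm corrects even a $10^{-6}$ fraction of random errors in them.

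For $d=2$ there is a matching algorithm, so we obtain the exponent of the computational threshold. The redundancy in this case is about $m^2/2$.

\begin{thm}[See Theorem~\ref{thm:square}]\label{thm:intro:square}
Fix $\delta>0$, let $d=2$, and let $(1+\delta)K\leq N\leq\poly(m)$. The code $\ker Z^2$ can be decoded in polynomial time when $pN\leq(1-\delta)m$. Under the low-noise LPN assumption, it has no efficient decoder when $pN\geq m^{1+\delta}$.
\end{thm}

The table lists the number of random errors in each regime.

\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
 & Efficiently decodable & Hard under low-noise LPN & Correctable\\ \hline
$d=2$ & $(1-\delta)m$ & $m^{1+\delta}$ & $\Omega(m^2/\log m)$\\ \hline
$d\geq3$ & $\Omega(m^{\lfloor (d-1)/2\rfloor})$ \cite{ASW,SSV,KP} & $m^{d-1+\delta}$ & $\Omega(m^d/\log m)$\\ \hline
\end{tabular}
\end{center}

One might hope to escape this barrier by choosing the monomials more cleverly. In bounded degree, no choice does.

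\begin{thm}[See Theorem~\ref{thm:monomials}]\label{thm:intro:monomials}
Fix $d\geq 2$ and $\delta>0$. Let $\M$ be any set of nonconstant monomials of degree at most $d$, and let $2^{d+1}|\M|\leq N\leq\poly(|\M|)$. Under the low-noise LPN assumption, $\ker Z^\M$ has no efficient decoder once $pN\geq|\M|^{1-1/d+\delta}$.
\end{thm}

In the language of \cite{ASW}, consider reductions that multiply a bounded number of rows of a random parity check matrix. In the range of Theorem~\ref{thm:intro:monomials} and under its assumption, such a reduction must lose a polynomial factor in co-dimension if it is to be decoded efficiently.

\subsubsection{Reducing errors to erasures}

We now allow arbitrary reductions. Let $C$ have a $k\times n$ parity check matrix $H$ of rank $k$. The erasure patterns that $C$ corrects are the linearly independent sets of columns of $H$. Denote this family by $\I$, and put $I=|\I|$. A code $C'$ \emph{corrects $\I$ as errors} if every $S\in\I$ can be recovered from the syndrome of $\one_S$ in $C'$. Clearly, such a code has co-dimension at least $\log I$.

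\begin{thm}[See Theorems~\ref{thm:additive} and~\ref{thm:constant}]\label{thm:intro:reduction}
Given $H$, one can construct in polynomial time a code $C'$ that corrects $\I$ as errors, with a polynomial-time decoder, in either of the following ways.
\begin{enumerate}
\item Deterministically, with co-dimension at most $\log I+k(\log k+\log\log 4n+5)$.
\item By a randomized algorithm that succeeds with probability at least $0.9$, with co-dimension $O(\log I)$.
\end{enumerate}
\end{thm}

The first bound is optimal up to a factor $1+o(1)$ whenever $\log I\gg k\log(k\log n)$. The second is always optimal up to a constant factor. Hence the constant-factor loss asked about in \cite{ASW} is possible exactly for the codes with $I=2^{O(k)}$. It is impossible for the Hamming code, where $\log I=(1-o(1))k^2$.

One could also ignore $H$ and correct all patterns of weight $k$, at a cost of $O(k\log(2n/k))$ checks. This can be far from optimal. If $H$ is the direct sum of an identity matrix and a Hamming parity check matrix with $\sqrt k$ rows, that cost is of order $k^{3/2}$, while $\log I=O(k)$.

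Finally, it was suggested in \cite{ASW} that quadratically many monomials of degree at most $3$ should suffice to identify a linearly independent set. If all such sets must be identified, this is false, even with monomials of higher degree.

\begin{thm}[See Section~\ref{sec:counterex}]\label{thm:intro:counterex}
Let $k\geq7$, and let $\M$ be a set of monomials in $k$ variables. If the sums $\sum_{u\in U}\mu(u)$, $\mu\in\M$, determine every linearly independent set $U\subseteq\F_2^k$ among all such sets, then $|\M|\geq\binom k3$.
\end{thm}

\subsection{Proof techniques}

\paragraph{Proof of Theorem~\ref{thm:intro:main}}
An LPN instance is a random matrix $G$ and a word $y=xG+e$. Suppose that we can find points $Z$ such that every row of $G$ lies in $\ker Z^d$. Then $Z^dy=Z^de$, so we know the syndrome of $e$ and can call the decoder.

The requirement on $Z$ is a system of equations of degree $d$. We solve it by building $Z$ one row at a time, that is, by choosing one coordinate of all $N$ points at once. Once the earlier rows are fixed, the monomials whose last variable is $x_j$ are linear in row $j$. There are at most $K'$ such monomials, so row $j$ must satisfy at most $\ell K'$ linear equations in $N$ unknowns. This is the source of the bound $\ell\approx N/K'$.

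The decoder is only promised to work for a uniformly random $Z$, so we must also control the distribution of the solution. We compare our procedure with the reverse experiment, which first picks $Z$ uniformly and then picks the rows of $G$ from the kernel. The two experiments give exactly the same probability to every pair $(Z,G)$ for which certain matrices have full rank. It therefore suffices to bound the probability of a rank defect in the reverse experiment. There, it follows from a fact about erasures proved in \cite{ASW}: slightly more than $K$ random points give a matrix of full row rank.

\paragraph{Proof of Theorem~\ref{thm:intro:reduction}}
We repeatedly remove a maximal independent set of columns from $H$, and call the round in which a column is removed its level. An independent set contains few columns of high level. Conversely, many rounds force $H$ to have many independent sets. The two estimates match if an error at level $j$ is charged about $\log j$ bits. It remains to build a code in which errors have these unequal prices. We do so once with irreducible polynomials of varying degrees, and once with expanders.

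\subsection{Related literature}

\noindent{\bf Decoding Reed-Muller codes}

The ranges of parameters in \cite{ASW} were extended by Sberlo and Shpilka \cite{SS}. Capacity at constant rate was proved for erasures in \cite{KKMPSU} and for errors in \cite{RP,AS}, and the optimal scaling exponent for erasures was recently obtained in \cite{HKMU}. None of these works gives an efficient decoder at capacity for errors.

The decoder of \cite{SSV} belongs to the family of error-locating algorithms of Pellikaan \cite{Pel}. Kopparty and Potukuchi \cite{KP} decode the same patterns from the syndrome in time $m^{O(d)}$, and relate the problem to tensor decomposition. Rank methods for tensors are known to face a square-root barrier \cite{EGOW}. That barrier concerns one family of techniques, whereas our bounds are conditional and apply to all efficient algorithms.

B{\l}asiok, Lou, Rosen and Sudan \cite{BLRS} use RM decoders to give easy instances of noisy $k$-XOR on expanders. Ragavan and Shutty \cite{RS} give quantum algorithms for a syndrome problem on randomly punctured RM codes.

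\medskip
\noindent{\bf Hardness of decoding}

Decoding from worst-case errors is NP-hard for general linear codes \cite{BMT} and for Reed-Solomon codes \cite{GV}. For LPN and its low-noise form see \cite{BFKL,Ale}. Hardness for randomly \emph{punctured} RM codes is immediate, since the linear polynomials already form a random code. Shortened RM codes are their duals, and they have no such evident random subcode. To our knowledge, no reduction from a standard assumption to decoding them from random errors was known.

For $d=1$, our reduction is the usual passage from a generator matrix to a random parity check matrix; see \cite{MM}. A related reduction, which also has to respect an orthogonality constraint, shows that random stabilizer codes are hard to decode \cite{KLPRV}. Solving an underdetermined polynomial system through successive linear systems is an old idea, used for instance in \cite{KPG}. What we need beyond a solution is that its distribution be nearly uniform.

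\medskip
\noindent{\bf Ingredients of the general reduction}

Repeatedly removing a basis generalizes the forest decomposition of Nagamochi and Ibaraki \cite{NI}. The code in Lemma~\ref{lem:weighted} is a variant of the generalized Goppa codes for the weighted Hamming metric \cite{BS}. Lemma~\ref{lem:expander} is the expander code of Sipser and Spielman \cite{SiSp}.

\subsection{Organization}

Section~\ref{sec:prelim} states the LPN assumptions and two facts about polynomials. Section~\ref{sec:capacity} shows that shortened RM codes achieve capacity, and Section~\ref{sec:hard} proves the hardness results. Section~\ref{sec:reduction}, which can be read independently, treats the general reduction. Section~\ref{sec:open} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Learning parity with noise}

\begin{defin}
In $\LPN(\ell,N,p)$ the input is $(G,\,xG+e)$. Here $G\in\F_2^{\ell\times N}$ and $x\in\F_2^\ell$ are uniform, $e$ has independent Bernoulli$(p)$ entries, and the three are independent. The goal is to find $x$.

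We say that LPN is \emph{hard for the noise rates $J_\ell\subseteq(0,1/2]$} if the following holds for every constant $c$ and all large $\ell$. For all $N\leq\ell^c$ and $p\in J_\ell$, every circuit of size $\ell^c$ solves $\LPN(\ell,N,p)$ with probability less than $\ell^{-c}$.
\end{defin}

The standard LPN assumption is hardness for $J_\ell=\{p\}$, for each constant $p\in(0,1/2]$. The low-noise LPN assumption is hardness for $J_\ell=[\ell^{-\gamma},1/2]$, for each constant $\gamma\in(0,1)$. Circuits may use random bits, since these can be fixed by averaging.

\subsection{Low-degree polynomials}

A nonzero polynomial of degree at most $d$ is nonzero on at least a $2^{-d}$ fraction of $\F_2^m$. Write $\bias(f)=\mathbb{E}_u(-1)^{f(u)}$. The next lemma is a simple case of the argument of Kaufman, Lovett and Porat \cite{KLP}.

\begin{lemma}\label{lem:bias}
Let $d\geq2$ and $0<\e<1$, and put $t=\lceil d+2+2\log(1/\e)\rceil$. At most $2^{2tK'+1}$ polynomials of degree at most $d$ satisfy $|\bias(f)|\geq\e$.
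\end{lemma}

\begin{proof}
Replacing $f$ by $f+1$ costs a factor of $2$, so assume that $\bias(f)\geq\e$. Pick $y_1,\ldots,y_t\in\F_2^m$ uniformly, and put $y_c=\sum_ic_iy_i$ for nonzero $c\in\F_2^t$. The points $y_c$ are uniform and pairwise independent. By Chebyshev's inequality, for each $u$,
\[
\Pr\Big[\sum_{c\neq0}(-1)^{f(u+y_c)}\leq0\Big]\leq\frac1{\e^2(2^t-1)}<2^{-d-1}.
\]
Fix the $y_i$ so that this sum is positive for all but less than a $2^{-d-1}$ fraction of the points $u$. Where it is positive, the sign of $\sum_{c\ne0}(-1)^{f(u)+f(u+y_c)}$ equals $(-1)^{f(u)}$.

By telescoping, the functions $f(u)+f(u+y_c)$ are determined by the $y_i$ and the $t$ derivatives $f(u)+f(u+y_i)$. These data thus determine a function at relative distance less than $2^{-d-1}$ from $f$, and hence they determine $f$. Each derivative has degree at most $d-1$, so there are at most $2^{t(m+K')}\leq2^{2tK'}$ choices for the data.
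\end{proof}

The following is the fixed-degree case of the low-rate erasure theorem of \cite{ASW}. We include the short derivation.

\begin{lemma}\label{lem:rank}
Fix $d\geq2$ and $0<\delta\leq1$. If $Z$ has at least $(1+\delta)K$ uniformly random columns, then $Z^d$ has rank $K$ except with probability $2^{-\Omega(K)}$.
\end{lemma}

\begin{proof}
The rank is smaller than $K$ only if some nonzero $f$ of degree at most $d$ vanishes on all the columns. Each column is a zero of $f$ with probability $(1+\bias(f))/2$. Take $\e=\delta/4$ and use a union bound. The polynomials with $|\bias(f)|<\e$ contribute at most
\[
2^K\Big(\frac{1+\e}2\Big)^{(1+\delta)K}\leq2^{-\delta K+3\e K}=2^{-\delta K/4}.
\]
By Lemma~\ref{lem:bias} there are $2^{O(K')}=2^{o(K)}$ other nonzero polynomials, and each contributes at most $(1-2^{-d})^K$.
\end{proof}

\section{Shortened Reed-Muller codes achieve capacity}\label{sec:capacity}

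The code $\ker Z^d$ has co-dimension at most $K$. The two parts of the next theorem therefore say that it meets the Gilbert-Varshamov bound, and that it achieves capacity in the multiplicative sense of \cite{ASW}.

\begin{thm}\label{thm:capacity}
Fix $d\geq2$ and $0<\delta<1$, and let $K\leq N\leq\poly(m)$. Let $p\leq1/2$ satisfy $Nh(p)\leq(1-\delta)K$. With probability $1-o(1)$ over $Z$:
\begin{enumerate}
\item the minimum distance of $\ker Z^d$ exceeds $pN$;
\item nearest-codeword decoding of $\ker Z^d$ on BSC$(p)$ fails with probability $o(1)$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $v\in\F_2^N$ have weight $w\geq1$, and let $f$ be a uniformly random polynomial of degree at most $d$. By the orthogonality of characters and Lemma~\ref{lem:bias} with $\e=N^{-2}$,
\[
\Pr_Z[Z^dv=0]=\mathbb{E}_f\big[\bias(f)^w\big]\leq2^{-K+O(K'\log N)}+N^{-2w}.
\]
We have $K'\log N=o(K)$ and $\sum_{v\neq0}N^{-2w(v)}=(1+N^{-2})^N-1=o(1)$, where $w(v)$ is the weight of $v$. So for every fixed set $\mathcal{E}$ of nonzero vectors,
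\begin{equation}\label{eq:avoid}
\Pr_Z\big[\mathcal{E}\cap\ker Z^d\neq\emptyset\big]\leq|\mathcal{E}|\,2^{-(1-o(1))K}+o(1).
\end{equation}
The Hamming ball of radius $pN$ has at most $2^{Nh(p)}$ points, and the first part follows.

For the second part, define $p^*\leq1/2$ by $Nh(p^*)=(1-\delta/2)K$. Then $p^*N\to\infty$, because $K/\log N\to\infty$. Put $\theta=(1-\delta)/(1-\delta/2)<1$. Concavity gives $h(\theta p^*)\geq\theta h(p^*)\geq h(p)$, so $p\leq\theta p^*$. By the Chernoff bound, the error vector $e$ has weight at most $p^*N$ with probability $1-o(1)$.

For such an $e$, apply \eqref{eq:avoid} to the set of vectors $e+e'$, where $e'\neq e$ has weight at most $p^*N$. This set has at most $2^{(1-\delta/2)K}$ elements. Hence decoding fails with probability $o(1)$ over $Z$ and $e$, and Markov's inequality completes the proof.
\end{proof}

Since $h(p)\leq p\log(e/p)$, the hypothesis of the theorem holds for some $p$ with $pN=\Omega(K/\log N)$. This gives the last assertion of Theorem~\ref{thm:intro:capacity}.

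\section{Hardness of decoding from random errors}\label{sec:hard}

\subsection{Planting a random code}

In this subsection $\M$ is any nonempty set of nonconstant monomials of degree at most $d$ in $x_1,\ldots,x_m$. Let
\[
\M_j=\{\mu:\ \mu\text{ is a monomial in }x_1,\ldots,x_{j-1}\text{ and }\mu x_j\in\M\}.
\]
The monomials in $\M_j$ have degree at most $d-1$, and $\sum_j|\M_j|=|\M|$. We call $\max_j|\M_j|$ the \emph{width} of $\M$.

Let $G$ be an $\ell\times N$ matrix with rows $g_1,\ldots,g_\ell$, and let $Z$ have rows $z_1,\ldots,z_m$. Define $A_j$ to be the matrix with the $\ell|\M_j|$ rows
\[
g_t\circ\mu(Z),\qquad t\in[\ell],\ \mu\in\M_j.
\]
It depends only on $G$ and $z_1,\ldots,z_{j-1}$. The inner product of $g_t\circ\mu(Z)$ with $z_j$ equals the inner product of $g_t$ with $(\mu x_j)(Z)$. Therefore
\begin{equation}\label{eq:triangular}
Z^\M G^T=0\quad\Longleftrightarrow\quad A_jz_j=0\ \text{ for all }j\in[m].
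\end{equation}

\paragraph{The sampler.} On input $G$, for $j=1,\ldots,m$ in turn, choose $z_j$ uniformly from $\ker A_j$. If $\M_j$ is empty, this kernel is all of $\F_2^N$. Output $Z$.

\medskip
The sampler runs in polynomial time, and by \eqref{eq:triangular} its output always satisfies $Z^\M G^T=0$. The main lemma says that $Z$, viewed without $G$, shows almost no trace of this constraint.

\begin{lemma}\label{lem:plant}
Let $\M$ have width at most $\Delta$. Let $N=N_1+N_2$ and $\ell\Delta\leq2^{-d}N_2$. Let $\beta$ be the probability that $Y^\M$ has rank less than $|\M|$, for a uniform $m\times N_1$ matrix $Y$. If $G$ is uniform, then the output $Z$ of the sampler is within statistical distance
\[
\sigma=\beta+|\M|\,(2/e)^{2^{-d}N_2}
\]
of a uniform $m\times N$ matrix.
\end{lemma}

\begin{proof}
We compare two distributions on pairs $(Z,G)$ with $Z^\M G^T=0$.
\begin{itemize}
\item Under $P$, the matrix $G$ is uniform and $Z$ is the output of the sampler.
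\item Under $Q$, the matrix $Z$ is uniform and the rows of $G$ are independent uniform vectors of $\ker Z^\M$.
\end{itemize}
Call such a pair \emph{good} if the first $N_1$ columns of $Z^\M$ have rank $|\M|$ and every $A_j$ has linearly independent rows. For a good pair,
\[
P(Z,G)=2^{-\ell N}\prod_{j=1}^m2^{-(N-\ell|\M_j|)}=2^{-mN}\,2^{-\ell(N-|\M|)}=Q(Z,G).
\]
So the statistical distance between $P$ and $Q$ is at most the probability under $Q$ that the pair is not good. Since $Z$ is uniform under $Q$, it suffices to bound this probability by $\sigma$.

The first requirement fails with probability $\beta$. Fix the first $N_1$ columns of $Z$ so that it holds. Whatever the other columns are, every assignment to the last $N_2$ coordinates extends to a vector of $\ker Z^\M$. Hence a uniform vector of the kernel is uniform on these coordinates. It follows that the pairs
\[
\big(u_i,\ (G_{1,i},\ldots,G_{\ell,i})\big),\qquad N_1<i\leq N,
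\]
are independent and uniform in $\F_2^m\times\F_2^\ell$.

A linear dependency among the rows of $A_j$ has the form $\sum_tg_t\circ f_t(Z)=0$, where $f_1,\ldots,f_\ell$ lie in the span of $\M_j$ and are not all zero. Fix such polynomials, and a coordinate $i>N_1$. With probability at least $2^{-(d-1)}$, some $f_t(u_i)$ is nonzero. In that case $\sum_tG_{t,i}f_t(u_i)$ is a uniform bit. Thus the $i$'th coordinate of the combination is nonzero with probability at least $2^{-d}$, independently for different $i$.

There are at most $2^{\ell\Delta}$ choices for $f_1,\ldots,f_\ell$. So the rows of $A_j$ are dependent with probability at most
\[
2^{\ell\Delta}(1-2^{-d})^{N_2}\leq(2/e)^{2^{-d}N_2}.
\]
At most $|\M|$ of the sets $\M_j$ are nonempty, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:reduce}
In the setting of Lemma~\ref{lem:plant}, suppose that a circuit of size $T$ decodes $\ker Z^\M$ at noise rate $p$ with probability $\e$. Then a circuit of size $T+\poly(m,N,|\M|)$ solves $\LPN(\ell,N,p)$ with probability at least $\e-\sigma-2^{\ell-N}$.

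The same holds for a decoder of $\ker Z^{\M\cup\{1\}}$, with success probability at least $\e/2-\sigma-2^{\ell-N}$.
\end{lemma}

\begin{proof}
Given $G$ and $y=xG+e$, run the sampler on $G$ and compute $Z^\M y$, viewing $y$ as a column. As $Z^\M G^T=0$, this vector equals $Z^\M e$. The noise $e$ is independent of $(G,Z)$. So by Lemma~\ref{lem:plant}, the decoder returns $e$ with probability at least $\e-\sigma$. We then solve the linear system $xG=y+e$. Its solution is unique unless $G$ has rank less than $\ell$, which has probability at most $2^{\ell-N}$.

In the second case the syndrome has one more bit, the parity of $e$. We guess it at random.
\end{proof}

\begin{remark}
If $y$ is uniform and $Z^\M$ has full row rank, then $Z^\M y$ is uniform. Hence, when $\sigma$ is negligible, the same proof shows that $(Z,Z^\M e)$ is pseudorandom under the decision version of $\LPN(\ell,N,p)$.
\end{remark}

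\subsection{Shortened Reed-Muller codes}

\begin{thm}\label{thm:main}
Fix $d\geq2$ and $0<\delta\leq1$. Let $m$ be large, let $N\geq(1+\delta)K$, and put
\[
\ell=\Big\lfloor\frac{\delta N}{5\cdot2^dK'}\Big\rfloor.
\]
If a circuit of size $T$ decodes $\ker Z^d$ at noise rate $p$ with probability $\e$, then a circuit of size $T+\poly(N)$ solves $\LPN(\ell,N,p)$ with probability at least $\e/2-2^{-\Omega(K)}$.
\end{thm}

\begin{proof}
Let $\M$ consist of all nonconstant monomials of degree at most $d$. Its width is at most $\Delta=K'$. Put $N_1=\lceil(1+\delta/2)K\rceil$ and $N_2=N-N_1$. For large $m$,
\[
N_2\geq\frac{\delta/2}{1+\delta}\,N-1\geq\frac{\delta N}5,
\]
so $\ell\Delta\leq2^{-d}N_2$. Lemma~\ref{lem:rank} gives $\beta=2^{-\Omega(K)}$, and hence $\sigma=2^{-\Omega(K)}$. Also $2^{\ell-N}=2^{-\Omega(K)}$. Now apply the second part of Lemma~\ref{lem:reduce}.
\end{proof}

\begin{corol}\label{cor:hard}
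Fix $d\geq2$ and $\delta>0$, and let $(1+\delta)K\leq N\leq\poly(m)$. There is no efficient decoder for $\ker Z^d$ at noise rate $p$ in either of the following cases.
\begin{enumerate}
\item $p>0$ is a constant, and the standard LPN assumption holds.
\item $pN\geq m^{d-1+\delta}$, and the low-noise LPN assumption holds.
\end{enumerate}
\end{corol}

\begin{proof}
We may assume that $\delta\leq1$. In Theorem~\ref{thm:main} we have $\ell=\Theta(N/m^{d-1})$. Thus $\ell=\Omega(m)$, and $\ell\leq N\leq m^c$ for some constant $c$. An efficient decoder therefore gives an LPN solver of size $\poly(\ell)$, with $\poly(\ell)$ samples and success probability $1/\poly(\ell)$. This settles the first case.

In the second case $p\ell=\Omega(m^\delta)$, which is at least $\ell^{\delta/2c}$ for large $m$. So $p\geq\ell^{-\gamma}$ with $\gamma=1-\delta/2c<1$.
\end{proof}

\subsection{The case $d=2$}

The algorithm in the next claim is the degree-$2$ form of the error-locating idea used in \cite{Pel,SSV}.

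\begin{claim}\label{cla:gram}
There is a polynomial-time decoder for $\ker Z^2$ that recovers any fixed error pattern of weight $s$, except with probability $N2^{s-m}$ over $Z$.
\end{claim}

\begin{proof}
Let $S$ be the support of the error, and let $U$ be the matrix with columns $u_i$, $i\in S$. The syndrome contains every entry of $UU^T=\sum_{i\in S}u_iu_i^T$. The decoder outputs the set of all $i$ for which $u_i$ lies in the column space of $UU^T$.

For each $i\in[N]$, the point $u_i$ lies in the span of $\{u_j:j\in S\setminus\{i\}\}$ with probability at most $2^{s-m}$. Suppose that this happens for no $i$. Then the columns of $U$ are independent, so $U^T$ is onto, and $UU^T$ has the same column space as $U$. This space contains $u_i$ exactly when $i\in S$.
\end{proof}

\begin{thm}\label{thm:square}
Fix $\delta>0$, and let $(1+\delta)\binom m{\leq2}\leq N\leq\poly(m)$. If $pN\leq(1-\delta)m$, then $\ker Z^2$ can be decoded in polynomial time with probability $1-o(1)$. If $pN\geq m^{1+\delta}$ and the low-noise LPN assumption holds, then it has no efficient decoder.
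\end{thm}

\begin{proof}
In the first case there are at most $(1-\delta/2)m$ errors with probability $1-o(1)$, and Claim~\ref{cla:gram} applies. The second case is Corollary~\ref{cor:hard}.
\end{proof}

\subsection{Arbitrary sets of monomials}

\begin{claim}\label{cla:width}
For any set $\M$ of nonconstant monomials of degree at most $d$, the variables can be ordered so that the width is at most $d|\M|^{1-1/d}$.
\end{claim}

\begin{proof}
We choose the order from last to first. Suppose that $v$ variables remain, and consider the monomials of $\M$ that involve only these variables. Some variable occurs in at most $d|\M|/v$ of them. Also, every variable occurs in at most $\binom{v-1}{\leq d-1}\leq v^{d-1}$ of them. Using the first bound when $v\geq|\M|^{1/d}$ and the second otherwise, we find a variable that occurs in at most $d|\M|^{1-1/d}$ of them. Place it last among the $v$ variables, and continue.
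\end{proof}

\begin{thm}\label{thm:monomials}
Fix $d\geq2$ and $\delta>0$, and assume low-noise LPN. Consider sets $\M$ of nonconstant monomials of degree at most $d$, with $|\M|\to\infty$. If $2^{d+1}|\M|\leq N\leq\poly(|\M|)$ and $pN\geq|\M|^{1-1/d+\delta}$, then $\ker Z^\M$ has no efficient decoder at noise rate $p$.
\end{thm}

\begin{proof}
Rows of $Z$ that belong to unused variables are independent random bits, so we may assume that $m\leq d|\M|$. Order the variables as in Claim~\ref{cla:width}, and put
\[
\Delta=d|\M|^{1-1/d},\qquad N_1=2^d|\M|,\qquad \ell=\Big\lfloor\frac N{2^{d+1}\Delta}\Big\rfloor.
\]
Then $N_2=N-N_1\geq N/2$, so $\ell\Delta\leq2^{-d}N_2$. A union bound over the nonzero polynomials in the span of $\M$ gives $\beta\leq2^{|\M|}(1-2^{-d})^{N_1}\leq(2/e)^{|\M|}$. Hence $\sigma=2^{-\Omega(|\M|)}$.

We have $\ell=\Omega(|\M|^{1/d})$ and $\ell\leq N\leq\poly(|\M|)$, while $p\ell=\Omega(|\M|^\delta)$. So $N\leq\poly(\ell)$, and $p\geq\ell^{-\gamma}$ for some constant $\gamma<1$. By Lemma~\ref{lem:reduce}, an efficient decoder would contradict the assumption.
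\end{proof}

\section{A near-optimal reduction from errors to erasures}\label{sec:reduction}

Throughout, $H$ is a $k\times n$ matrix of rank $k\geq1$, $\I$ is the family of its independent sets of columns, and $I=|\I|$. Zero columns belong to no member of $\I$, and we assign them zero columns in the new parity check matrix.

\subsection{Levels}

Let $B_1$ be a maximal independent set of columns. For $j\geq2$, let $B_j$ be a maximal independent set among the columns outside $B_1\cup\dots\cup B_{j-1}$. These sets partition the nonzero columns, and they can be found by Gaussian elimination. A column in $B_j$ has \emph{level} $j$.

Put $r_j=|B_j|$. The set $B_j$ spans every column of level at least $j$, so $k=r_1\geq r_2\geq\cdots$. For $t\in[k]$ define
\[
\lambda_t=\max\{j:r_j\geq t\},\qquad\text{and let}\qquad \Lambda=\sum_{t=1}^k\log\lambda_t.
\]

\begin{lemma}\label{lem:levels}
\begin{enumerate}
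\item Every $S\in\I$ contains at most $r_j$ columns of level at least $j$. In particular, the $t$'th largest level in $S$ is at most $\lambda_t$.
\item $k\leq\log I$ and $\Lambda\leq\log I+2k$.
\end{enumerate}
\end{lemma}

\begin{proof}
The columns of level at least $j$ have rank $r_j$. If the $t$'th largest level in $S$ is $j$, then $t\leq r_j$, and so $j\leq\lambda_t$. This proves the first part. The bound $k\leq\log I$ holds because every subset of $B_1$ is independent.

For the last bound, put $k_a=r_{2^a}$ for $a\geq0$. Let $D_0=B_1$, and for $a\geq1$ let $D_a$ be the union of the sets $B_j$ with $2^{a-1}<j\leq2^a$. Then $D_a$ is a union of $b_a\geq2^{a-1}$ disjoint independent sets, each of size at least $k_a$.

We build an independent set by going through the groups $D_a$ in decreasing order of $a$, and adding $k_a-k_{a+1}$ columns from $D_a$. When we add the $t$'th column, where $k_{a+1}<t\leq k_a$, the current span has dimension $t-1$. Each of the $b_a$ independent sets then has at least $k_a-t+1$ columns outside this span. So the columns from $D_a$ can be chosen in at least $b_a^{k_a-k_{a+1}}(k_a-k_{a+1})!$ ordered ways, which give at least $b_a^{k_a-k_{a+1}}$ different subsets of $D_a$.

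The groups are disjoint, so different choices of subsets give different independent sets. Finally, $k_{a+1}<t\leq k_a$ implies that $\lambda_t<2^{a+1}\leq4b_a$. Therefore
\[
I\geq\prod_ab_a^{k_a-k_{a+1}}\geq\prod_{t=1}^k\frac{\lambda_t}4.\qedhere
\]
\end{proof}

\subsection{A deterministic construction}

\begin{lemma}\label{lem:weighted}
Let $\pi_1,\ldots,\pi_n\in\F_2[x]$ be distinct irreducible polynomials other than $x$, and let $W$ be a positive integer. There is a $W\times n$ parity check matrix such that every $S\subseteq[n]$ with $\sum_{i\in S}\deg\pi_i\leq W$ can be recovered from its syndrome. The construction and the decoder run in polynomial time.
\end{lemma}

\begin{proof}
For $F\in\F_2[x]$ with $F(0)=1$, expand $F'/F=\sum_{j\geq1}s_j(F)x^{j-1}$. If $F=\prod_\alpha(1+\alpha x)$ over the algebraic closure, then $s_j(F)=\sum_\alpha\alpha^j$. Hence $s_j(F_1F_2)=s_j(F_1)+s_j(F_2)$. Also $s_{2j}(F)=s_j(F)^2=s_j(F)$, since $s_j(F)\in\F_2$.

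Let the $i$'th column be $(s_1(\pi_i),s_3(\pi_i),\ldots,s_{2W-1}(\pi_i))$. Put $F=\prod_{i\in S}\pi_i$. The syndrome of $S$ determines $s_j(F)$ for all $j\leq2W$, that is, the series $F'/F$ modulo $x^{2W}$.

By linear algebra, find polynomials $A$ and $B\neq0$ with $\deg A<W$, $\deg B\leq W$ and $A\equiv B\cdot F'/F\pmod{x^{2W}}$. They exist, as $(F',F)$ is a solution. The polynomial $AF-BF'$ is divisible by $x^{2W}$ and has degree less than $2W$, so $A/B=F'/F$. Since $F$ is square-free, it is coprime to $F'$. So $F$ is the denominator of $A/B$ in lowest terms, and trial division gives $S$.
\end{proof}

\begin{thm}\label{thm:additive}
Given $H$, one can construct deterministically, in polynomial time, a code of co-dimension at most $\log I+k(\log k+\log\log4n+5)$ that corrects $\I$ as errors with a polynomial-time decoder.
\end{thm}

\begin{proof}
List the irreducible polynomials other than $x$ by increasing degree, as $\pi_1,\pi_2,\ldots$. There are at least $2^w/(2w)$ irreducible polynomials of degree $w$. Given $i$, put $L=\log4i$ and $w=\lceil\log i+\log L\rceil+2$. Then $2^w\geq4iL$ and $3\leq w\leq L+1+\log L\leq2L$, so $2^w/(2w)\geq i$. Thus for $i\leq n$,
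\[
\deg\pi_i\leq\log i+\log\log4n+3.
\]
In particular, the first $n$ polynomials can be found in time $\poly(n)$.

Sort the nonzero columns of $H$ by level, and assign $\pi_i$ to the $i$'th one. A column of level $j$ has index at most $jk$. By Lemma~\ref{lem:levels}, every $S\in\I$ satisfies
\[
\sum_{i\in S}\deg\pi_i\leq\sum_{t=1}^k\big(\log(k\lambda_t)+\log\log4n+3\big)=\Lambda+k(\log k+\log\log4n+3).
\]
Apply Lemma~\ref{lem:weighted} with $W$ equal to the integer part of the right-hand side, and use $\Lambda\leq\log I+2k$.
\end{proof}

\subsection{A constant-factor construction}

We use expander codes \cite{SiSp}, and repeat the standard analysis to fix the parameters.

\begin{lemma}\label{lem:expander}
Let $t\geq1$ be an integer, let $\rho\geq4$ be a power of $2$, and put $D=8\log\rho+24$. For any block length at most $\rho t$, one can efficiently sample a parity check matrix with $64tD$ rows that has the following property with probability at least $1-1/(16\rho)$. The code has minimum distance greater than $2t$, and a polynomial-time decoder corrects every pattern of at most $t$ errors.
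\end{lemma}

\begin{proof}
Divide the rows into $D$ blocks of size $64t$. Each column has a single $1$ in each block, at an independent uniform position.

Fix $j\leq2t$ columns, and reveal their $jD$ ones in turn. Each lands in an occupied row with probability at most $j/(64t)$. So at least $jD/4$ of them do so with probability at most $2^{jD}(j/64t)^{jD/4}=(j/4t)^{jD/4}$. There are at most $(e\rho t/j)^j$ sets of $j$ columns, so the probability that this happens for one of them is at most
\[
\Big[\frac{e\rho}4\Big(\frac j{4t}\Big)^{D/4-1}\Big]^j\leq(32\rho)^{-j}.
\]
These bounds sum to at most $1/(16\rho)$. Outside this event, every vector of weight $j\in[2t]$ meets more than $jD/2$ rows exactly once. Its syndrome then has weight more than $jD/2$, which gives the distance. Moreover, some coordinate in its support lies in more than $D/2$ violated checks.

The decoder repeatedly flips any coordinate that lies in more than $D/2$ violated checks. The number of violated checks starts at no more than $tD$ and strictly decreases. The weight of the remaining error changes by one at each step, and it cannot reach $2t$, because more than $tD$ checks would then be violated. So the decoder stops only when no error remains.
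\end{proof}

\begin{thm}\label{thm:constant}
There is a randomized polynomial-time algorithm that, given $H$, outputs a code of co-dimension $O(\log I)$. With probability at least $0.9$, this code corrects $\I$ as errors with a polynomial-time decoder.
\end{thm}

\begin{proof}
For $a\geq0$, let $Y_a$ be the set of columns whose level $j$ satisfies $2^{2^a}\leq j<2^{2^{a+1}}$. Put $t_a=r_{2^{2^a}}$ and $\rho_a=2^{2^{a+1}}$. Then $|Y_a|\leq\rho_at_a$. By Lemma~\ref{lem:levels}, every $S\in\I$ has at most $t_a$ elements in $Y_a$.

The new parity check matrix is block diagonal. On $B_1$ it is the identity. On each nonempty $Y_a$ it is the matrix of Lemma~\ref{lem:expander}, with parameters $t_a$ and $\rho_a$. All the blocks have the stated property, except with probability $\sum_a1/(16\rho_a)<0.1$. In that case every $S\in\I$ is recovered block by block.

The number of rows is $k+O\big(\sum_a2^at_a\big)$. Since $t\leq t_a$ if and only if $2^a\leq\log\lambda_t$,
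\[
\sum_a2^at_a=\sum_{t=1}^k\ \sum_{a:\,2^a\leq\log\lambda_t}2^a\leq2\Lambda.
\]
By Lemma~\ref{lem:levels}, $k\leq\log I$ and $\Lambda\leq3\log I$.
\end{proof}

\begin{remark}
By the distance bound in Lemma~\ref{lem:expander}, each $\one_S$ with $S\in\I$ is also the unique lightest vector with its syndrome. So Theorem~\ref{thm:constant} holds for nearest-codeword decoding as well, which is the notion used in \cite{ASW}.
\end{remark}

\subsection{The counterexample for monomials}\label{sec:counterex}

\begin{proof}[Proof of Theorem~\ref{thm:intro:counterex}]
Take four distinct indices $a,b,c,f\in[k]$. Consider the eight points of $\F_2^k$ that have $x_f=1$, are arbitrary in the coordinates $a,b,c$, and are zero elsewhere. Let $U$ consist of the four points with at most one $1$ among $a,b,c$, and let $V$ consist of the other four.

Each of $U$ and $V$ has the form $\{v,\,v+e_a,\,v+e_b,\,v+e_c\}$, where $v_f=1$ and $e_a,e_b,e_c$ are unit vectors. So both sets are linearly independent. The only monomials with a nonzero sum over all eight points are $x_ax_bx_c$ and $x_ax_bx_cx_f$. To distinguish $U$ from $V$, the set $\M$ must contain one of these two.

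Suppose that $q$ cubic monomials are missing from $\M$. For each of them, $\M$ contains all of its $k-3$ multiples of degree $4$. A monomial of degree $4$ arises in this way at most four times. Hence $|\M|\geq\binom k3-q+q(k-3)/4\geq\binom k3$.
\end{proof}

\section{Future directions and open problems}\label{sec:open}

The first problem is to find the computational threshold for $d\geq3$. We expect it to lie near $m^{\lfloor d/2\rfloor}$. A count of parameters suggests that our method will not get there. Planting an arbitrary code of dimension $\ell$ imposes $\ell K$ equations on the $mN$ bits of $Z$, which calls for $\ell\leq mN/K$. LPN is easy when $p\ell=O(1)$, so hardness obtained in this way needs more than about $K/m$ errors.

The same count explains why we do not reach the unshortened code. For fixed $d$, that code corrects at most about $K/m$ random errors, because each error location carries about $m$ bits. Can the hardness of decoding unshortened RM codes from purely random errors be based on a standard assumption?

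For the general reduction, it would be good to make Theorem~\ref{thm:constant} deterministic, and to reduce the additive term in Theorem~\ref{thm:additive}. Finally, Theorem~\ref{thm:intro:counterex} rules out monomials but not polynomials. Is there an explicit space of $O(k^2)$ cubic polynomials from whose sums every linearly independent subset of $\F_2^k$ can be recovered in time $\poly(k)$?

\end{document}
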